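\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\TFpre}{\mathrm{TF}_{\mathrm{pre}}}
\newcommand{\TFloop}{\mathrm{TF}_{\mathrm{loop}}}
\newcommand{\TFpost}{\mathrm{TF}_{\mathrm{post}}}
\newcommand{\ReLU}{\mathrm{ReLU}}
\newcommand{\xt}{\bm{x}_{\mathrm{test}}}
\newcommand{\bphi}{\bm{\phi}}
\newcommand{\cO}{\mathcal{O}}

\title{Opposite Tokens: A Short Proof that AlgoFormer\\
Solves Regression with Representation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Transformers can fit a regression model to the examples in their prompt, and
explicit weight constructions offer one explanation of this ability. The main
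theorem of \citet{gao2025} is such a construction: a softmax transformer with a
preprocessing block, one looped layer and a postprocessing layer computes a
fixed representation of its inputs and runs gradient descent on it. We give a
simpler proof. Subtracting from each input token and its label token their
common mean turns them into opposite vectors. For such tokens the constant term
of the softmax cancels by itself, and the softmax denominator supplies the
average over samples. Applying the gradient recursion to the query then lets all
keys and values stay fixed throughout the loop. The whole network has two active
attention heads, its feed-forward layers are exact, and the proof rests on one
Taylor expansion. It gives the full theorem with one head per layer instead of
two, together with a bound on the accumulated error.
\end{abstract}

\section{Introduction}

Models built on the transformer \citep{vaswani2017} can learn a task from
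examples placed in their input, with no change to their weights
\citep{brown2020}. Regression has become the standard setting in which to ask
which computation makes this possible.

\citet{garg2022} observe that trained transformers compete with least squares on
linear tasks. \citet{akyurek2023} and \citet{oswald2023a} write down weights
that perform gradient steps, the latter with a single head of \emph{linear}
attention. \citet{guo2024} compose the linear task with a fixed multilayer
perceptron (MLP) and solve it with normalized ReLU attention.
\citet{giannou2023} and \citet{yang2024} express iteration by looping one block.
\citet{gao2025} place a looped block between two other blocks and call the
result an AlgoFormer. Their main result, Theorem~3.1 of that paper, solves
regression with an MLP representation using \emph{softmax} attention.

Much of the work in that proof goes into making the softmax act linearly.
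Following \citet{giannou2023}, it freezes the denominator with a large score on
an extra token and expands the numerator at small scores. A second head then
removes the constant term, a correction also discussed by \citet{oswald2023a}.
Related treatments use two heads of opposite sign \citep{he2025}, or two
attention layers followed by feed-forward layers \citep{ching2026}.
\citet{xu2026} need only one head, because they assume a symmetric (elliptical)
input distribution. They obtain gradient descent on the population loss in the
limit of long prompts.

In this paper, we prove the theorem of \citet{gao2025} by letting the network
create the symmetry. The prompt already spends two tokens on each example, and
one averaging head makes them negatives of each other, for any finite data set.
We combine this with an iteration that reads a fixed context and updates only
the query. The second idea has precedents for linear attention:
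\citet{oswald2023b} iteratively apply an inverse covariance matrix to the query,
and \citet{chen2025} run gradient descent for scalar labels inside the query
token. The averaging head and the evaluation of the MLP by feed-forward layers
are taken from \citet{gao2025} and \citet{guo2024}. Our contribution is the
centering of each pair and the short proof that it permits. The proof uses no
result from these works.

\section{Motivation and Proposed Method}
\label{sec:method}

We first fix the model and then explain the two observations behind the proof.

\subsection{Preliminaries}

We use the layers of \citet{gao2025}. On a matrix $\bm{X}$ whose columns are the
tokens, a layer with $h$ heads computes
\begin{equation}
\label{eq:layer}
\begin{split}
\bm{Y} &= \bm{X}+\sum_{j=1}^{h}\bm{W}_V^{(j)}\bm{X}\,
 \mathrm{softmax}\big(\bm{X}^\top\bm{W}_K^{(j)\top}\bm{W}_Q^{(j)}\bm{X}\big),\\
\mathrm{TF}(\bm{X}) &= \bm{Y}+\bm{W}_2\,\ReLU(\bm{W}_1\bm{Y}+\bm{b}_1)+\bm{b}_2,
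\end{split}
\end{equation}
with the softmax taken in each column. A head is thus specified by a bilinear
score between two tokens and a linear value map. It adds to each token the
\emph{attention average} of the values, with weights proportional to the
exponentiated scores. Zero weights switch off either half of a layer. An
AlgoFormer with $T$ loops is the composition
$\TFpost\circ(\TFloop)^{T}\circ\TFpre$, where each of the three modules is a
stack of such layers.

\subsection{Algorithmic Structure of the Construction}

Given features $\bphi_1,\dots,\bphi_n$ and vector labels
$\bm{y}_1,\dots,\bm{y}_n$, put
\[
\mathcal{L}(\bm{A})=\frac{1}{2n}\sum_{i=1}^n\|\bm{A}\bphi_i-\bm{y}_i\|_2^2,
\qquad
\bm{S}=\frac1n\sum_{i=1}^n\bphi_i\bphi_i^\top,
\qquad
\bm{B}=\frac1n\sum_{i=1}^n\bm{y}_i\bphi_i^\top .
\]
Since $\nabla\mathcal{L}(\bm{A})=\bm{A}\bm{S}-\bm{B}$, gradient descent from
$\bm{A}_0$ with step size $\eta$ is
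\begin{equation}
\label{eq:gd}
\bm{A}_{t+1}=\bm{A}_t(\bm{I}-\eta\bm{S})+\eta\bm{B}.
\end{equation}

\textbf{Moving the step to the query.} By (\ref{eq:gd}), all vectors $\bm{q}$
and $\bm{r}$ satisfy
\begin{equation}
\label{eq:swap}
\bm{A}_{t+1}\bm{q}+\bm{r}
=\bm{A}_t(\bm{q}-\eta\bm{S}\bm{q})+(\bm{r}+\eta\bm{B}\bm{q}).
\end{equation}
A gradient step therefore changes the prediction in the same way as subtracting
$\eta(\bm{S}\bm{q},-\bm{B}\bm{q})$ from $(\bm{q},\bm{r})$.

\textbf{Opposite tokens.} Example $i$ occupies the tokens $(\bphi_i,\bm{0})$ and
$(\bm{0},\bm{y}_i)$. Subtracting their mean and doubling gives $\pm\bm{v}_i$,
where $\bm{v}_i=(\bphi_i,-\bm{y}_i)$. Use these vectors as values and their
first halves as keys. For the query $c\bm{q}$, the attention average is
\[
\frac{\sum_i\sinh(c\,\bphi_i^\top\bm{q})\,\bm{v}_i}
     {\sum_i\cosh(c\,\bphi_i^\top\bm{q})}
= c\,(\bm{S}\bm{q},-\bm{B}\bm{q})+\cO(c^3)
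\qquad (c\to0).
\]
Up to scale, this is the update required by (\ref{eq:swap}).

\section{Expressive Power}
\label{sec:power}

We now state the theorem with its quantifiers made explicit. As in
\citet{gao2025}, the observations are bounded and their number is at most $N$.

\subsection{Regression with Representation}

The labels have the form $\bm{y}_i=\bm{A}\Phi^*(\bm{x}_i)+\bm{\epsilon}_i$. The
matrix $\bm{A}$ changes from prompt to prompt, while $\Phi^*$ is a fixed
$L$-layer MLP. Its $\ell$-th layer is
$\bm{u}\mapsto\sigma_\ell(\bm{W}^*_\ell\bm{u}+\bm{b}^*_\ell)$, where
$\sigma_\ell(t)=\ReLU(t)-\alpha_\ell\ReLU(-t)$ acts entrywise. This covers ReLU,
leaky ReLU and affine layers. After zero padding, the inputs, the labels and all
layers of $\Phi^*$ have a common dimension $d$. We use the original prompt,
\[
\bm{P}=\begin{bmatrix}
\bm{x}_1&\bm{0}&\cdots&\bm{x}_n&\bm{0}&\xt\\
\bm{0}&\bm{y}_1&\cdots&\bm{0}&\bm{y}_n&\bm{0}\\
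\bm{p}^x_1&\bm{p}^y_1&\cdots&\bm{p}^x_n&\bm{p}^y_n&\bm{p}^x_{n+1}
\end{bmatrix},
\]
whose positional embeddings do not depend on the observed values and are given
in the proof. The output $\hat{\bm{y}}$ is read from the label block of the last
token. From now on, $\bm{A}_t$ denotes the iterate (\ref{eq:gd}) for the
features $\bphi_i=\Phi^*(\bm{x}_i)$.

\begin{theorem}
\label{thm:main}
Fix $\Phi^*$, an initial matrix $\bm{A}_0$ and a step size $\eta>0$. There is a
family of AlgoFormers, indexed by $\beta,c>0$, with $\TFpre$ ($L+1$ layers, one
head), $\TFloop$ (one layer, one head) and $\TFpost$ (one layer, one head), of
token dimension $4d+4$ and feed-forward width $4d$, with the following property.

For all integers $N,T\ge1$ and all $R>0$, there are constants $C,\gamma>0$,
independent of $\beta$ and $c$, such that if
$\rho:=c^2+e^{-\gamma\beta}/c\le1$, then the output after $T$ loops satisfies
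\[
\big\|\hat{\bm{y}}-\bm{A}_T\Phi^*(\xt)\big\|_2\le C\rho
\]
on every prompt with $1\le n\le N$ and
$\|\bm{x}_i\|_2,\|\bm{y}_i\|_2,\|\xt\|_2\le R$. Likewise, the final label block
of each token $\bm{x}_i$ is within $C\rho$ of $\bm{A}_T\Phi^*(\bm{x}_i)$.
\end{theorem}

\textbf{Remarks.} Appendix~\ref{app:main} contains the proof. The parameter
$\beta$ multiplies attention scores and is what \citet{gao2025} call the
temperature, and $c$ is their second free parameter. Taking $c$ small and then
$\beta$ large makes the error arbitrarily small at a fixed network size. For
example, $c=1/\beta$ gives error $\cO(\beta^{-2})$. Adding zero heads gives the
head counts of the original statement. The weights do not depend on $T$, so the
network follows the predictions of gradient descent at every step. The vector
$\bm{A}_T\Phi^*(\xt)$ is also the output of the original construction, and
Section~\ref{sec:further} relates it to $\bm{A}\Phi^*(\xt)$.

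Table~\ref{tab:compare} lists the steps of the original proof that disappear. In
their place we need the centering of pairs, identity (\ref{eq:swap}), and one
score term that keeps the test token out of the average.

\begin{table}[h]
\centering
\small
\begin{tabular}{|l|p{6.1cm}|p{4.7cm}|}
\hline
 & \textbf{\citet{gao2025}} & \textbf{This proof}\\
\hline
Positions & quasi-orthogonal vectors of dimension $\cO(\log N)$
 & points on a circle\\
Softmax denominator & frozen by an extra token with a large score
 & used as it is\\
Factor $1/n$ & multiplied in by a feed-forward network
 & comes from the denominator\\
Constant term & removed by a second head & cancels within each pair\\
Residuals & formed with the help of indicators and fed back as values in every
 loop & never formed, so values are fixed\\
Readout & attention and a feed-forward network & a linear map\\
Accumulated error & not estimated & $\cO(c^2+e^{-\gamma\beta}/c)$\\
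\hline
\end{tabular}
\caption{The ingredients of the two proofs.}
\label{tab:compare}
\end{table}

\section{Extensions and Further Analysis}
\label{sec:further}

Theorem~\ref{thm:main} holds for arbitrary bounded labels. The standard
convergence argument for gradient descent turns it into a statement about the
regression target.

\begin{corollary}
\label{cor:target}
In the setting of Theorem~\ref{thm:main}, suppose that $\bphi=\Phi^*(\xt)$ lies
in the span of $\bphi_1,\dots,\bphi_n$, and that the nonzero eigenvalues of
$\bm{S}$ lie in $[\lambda,1/\eta]$ for some $0<\lambda\le1/\eta$. Then every
minimizer $\hat{\bm{A}}$ of $\mathcal{L}$ satisfies
\[
\|\hat{\bm{y}}-\hat{\bm{A}}\bphi\|_2
\le(1-\eta\lambda)^T\|\bm{A}_0-\hat{\bm{A}}\|_2\|\bphi\|_2+C\rho .
\]
For noiseless labels this holds with $\hat{\bm{A}}=\bm{A}$.
\end{corollary}

\textbf{Remarks.} See Appendix~\ref{app:target} for the proof. Choosing $T$,
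then $c$, then $\beta$, we recover $\bm{A}\Phi^*(\xt)$ to any accuracy from
noiseless labels, and its least-squares estimate from noisy ones. With noise, or
with $\bphi$ outside the span, the prompt does not in general determine
$\bm{A}\Phi^*(\xt)$, so no method can output it exactly.

\section{Conclusion and Discussion}

Once the two tokens of each example are centered at their own mean, one softmax
head performs gradient descent for multivariate regression on fixed keys and
values. This proves the main theorem of \citet{gao2025} with fewer heads and
with no approximation inside a feed-forward network.

The argument has three limitations. First, the value weights grow like $1/c$, so
high accuracy needs high numerical precision, as it does in the original
construction. Second, the constant $C$ depends on $T$ and $N$, and we have not
optimized it. Third, centering requires $\bm{x}_i$ to attend to $\bm{y}_i$. The
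full attention in (\ref{eq:layer}), for which the original theorem is stated,
allows this, but a causal mask does not. We do not treat the separate results of
\citet{gao2025} on decoders, autoregression, chain-of-thought and Newton's
method.

\appendix

\section{Technical Proofs}

\textbf{Notation.} We write $\cO(u)$ for a quantity whose norm is at most $u$
times a constant depending only on $\Phi^*,\bm{A}_0,\eta,N,T,R$. Put
$\delta=e^{-\gamma\beta}$. The assumption $\rho=c^2+\delta/c\le1$ gives
$c,\delta\le1$. Recall that $\bm{v}_i=(\bphi_i,-\bm{y}_i)$. In the description
of a head, primed blocks belong to the token being attended to.

\subsection{Proof for Theorem \ref{thm:main}}
\label{app:main}

\textbf{Positional embedding.} A token consists of a state
$\bm{z}=(\bm{q},\bm{r})\in\mathbb{R}^{2d}$, a memory $\bm{m}\in\mathbb{R}^{2d}$
whose first half is denoted by $\bm{k}$, a position $\bm{p}\in\mathbb{R}^2$, and
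two indicators $\chi$ and $\tau$. With $\bm{p}_i=(\cos i,\sin i)$, the prompt is
\[
\begin{matrix}\bm{q}\\ \bm{r}\\ \bm{m}\\ \bm{p}\\ \chi\\ \tau\end{matrix}
\quad
\begin{bmatrix}
\bm{x}_1&\bm{0}&\cdots&\bm{x}_n&\bm{0}&\xt\\
\bm{0}&\bm{y}_1&\cdots&\bm{0}&\bm{y}_n&\bm{0}\\
\bm{0}&\bm{0}&\cdots&\bm{0}&\bm{0}&\bm{0}\\
\bm{p}_1&\bm{p}_1&\cdots&\bm{p}_n&\bm{p}_n&\bm{p}_{n+1}\\
1&0&\cdots&1&0&1\\
0&0&\cdots&0&0&1
\end{bmatrix}.
\]
We call the tokens with $\chi=1$ input tokens. Let
$\gamma=1-\max_{1\le j\le N}\cos j$, which lies in $(0,1)$ because $\pi$ is
irrational and $\cos1>0$. The positions are unit vectors, and
$\bm{p}_i^\top\bm{p}_j\le1-\gamma$ for distinct $i,j\le N+1$.

\textbf{Looped layer.} The head of $\TFloop$ has score
$c\,\bm{q}^\top\bm{k}'-\beta\chi\tau'$, and it adds $-\eta/c$ times the
attention average of $\bm{m}'$ to $\bm{z}$. The feed-forward part is switched
off, so the layer changes only the states.

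\begin{lemma}
\label{lem:loop}
Suppose that the two tokens of pair $i$ have memories $\bm{v}_i+\cO(\delta)$ and
$-\bm{v}_i+\cO(\delta)$ for each $i\le n$, and that the test token has memory
$\cO(1)$. If an input token has state $(\bm{q},\bm{r})=\cO(1)$, then its state
after $\TFloop$ is
\[
(\bm{q}-\eta\bm{S}\bm{q},\ \bm{r}+\eta\bm{B}\bm{q})+\cO(\rho).
\]
\end{lemma}

\begin{proof}
Let $a_i=\bphi_i^\top\bm{q}=\cO(1)$. The tokens of pair $i$ receive the scores
$\pm ca_i+\cO(\delta)$. The test token receives the score $-\beta+\cO(1)$, whose
exponential is $\cO(\delta)$ since $\gamma<1$. Hence the attention average of
the memories is $\bm{u}/Z$, where
\begin{align*}
\bm{u}&=\sum_{i=1}^n\big(e^{ca_i}-e^{-ca_i}\big)\bm{v}_i+\cO(\delta)
       =2c\sum_{i=1}^na_i\bm{v}_i+\cO(c^3+\delta),\\
Z&=\sum_{i=1}^n\big(e^{ca_i}+e^{-ca_i}\big)+\cO(\delta)
  =2n+\cO(c^2+\delta).
\end{align*}
Also $1/Z=\cO(1)$, because $Z$ is at least the exponential of the first token's
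score, and that score is $\cO(1)$. Therefore
\[
\frac{\bm{u}}{cZ}=\frac1n\sum_{i=1}^na_i\bm{v}_i+\cO(\rho)
=(\bm{S}\bm{q},-\bm{B}\bm{q})+\cO(\rho),
\]
and the head adds $-\eta$ times this vector to the state.
\end{proof}

\begin{proof}[\textbf{Proof for Theorem \ref{thm:main}}]
Since $t=\ReLU(t)-\ReLU(-t)$, a feed-forward part can add to any coordinate a
linear function of the token, or $\sigma_\ell$ of one, using two hidden units.
Each feed-forward update below is therefore exact and takes at most $4d$ units.

\emph{Pre-transformer.} In layer $\ell\le L$, attention is switched off, and the
feed-forward part adds
$\sigma_\ell(\bm{W}^*_\ell\bm{q}+\chi\bm{b}^*_\ell)-\bm{q}$ to $\bm{q}$. This
applies the $\ell$-th layer of $\Phi^*$ at input tokens and keeps
$\bm{q}=\bm{0}$ at label tokens. After $L$ layers, pair $i$ has the states
$(\bphi_i,\bm{0})$ and $(\bm{0},\bm{y}_i)$, and the test token has the state
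$(\Phi^*(\xt),\bm{0})$. All these states are $\cO(1)$.

In layer $L+1$, a head with score $\beta\bm{p}^\top\bm{p}'$ adds the attention
average of $\bm{z}'$ to the empty memory. A token of pair $i$ gives equal weight
to the two members of its pair, and total weight at most $N\delta$ to the other
$2n-1$ tokens. Its memory thus becomes
$\frac12(\bphi_i,\bm{y}_i)+\cO(\delta)$. The feed-forward part now replaces
$\bm{m}$ by $2(\bm{z}-\bm{m})$. The memories of pair $i$ become
$\pm\bm{v}_i+\cO(\delta)$, the memory of the test token is $\cO(1)$, and the
states are unchanged.

\emph{Loop.} Fix an input token holding
$\bm{x}\in\{\bm{x}_1,\dots,\bm{x}_n,\xt\}$, and let $(\bm{q}_t,\bm{r}_t)$ be its
state after $t$ loops, so that $(\bm{q}_0,\bm{r}_0)=(\Phi^*(\bm{x}),\bm{0})$.
The memories never change. Since $\rho\le1$, Lemma~\ref{lem:loop} sends a state
of size $\cO(1)$ to another such state, so by induction it applies in each of
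the $T$ loops. Together with (\ref{eq:swap}) and $\bm{A}_s=\cO(1)$, it gives
\[
\bm{A}_s\bm{q}_{t+1}+\bm{r}_{t+1}=\bm{A}_{s+1}\bm{q}_t+\bm{r}_t+\cO(\rho),
\qquad 0\le s,t<T .
\]
Summing over $s+t=T-1$ and cancelling the common terms, we obtain
\[
\bm{A}_0\bm{q}_T+\bm{r}_T=\bm{A}_T\bm{q}_0+\bm{r}_0+\cO(\rho)
=\bm{A}_T\Phi^*(\bm{x})+\cO(\rho).
\]

\emph{Post-transformer.} Attention is switched off, and the feed-forward part
adds $\bm{A}_0\bm{q}$ to the label block $\bm{r}$. That block now equals
$\bm{A}_T\Phi^*(\bm{x})+\cO(\rho)$, as claimed. All weights were defined from
$\Phi^*,\bm{A}_0,\eta,\beta$ and $c$ alone.
\end{proof}

\subsection{Proof for Corollary \ref{cor:target}}
\label{app:target}

\begin{proof}
A minimizer satisfies $\hat{\bm{A}}\bm{S}=\bm{B}$, so (\ref{eq:gd}) gives
$\bm{A}_t-\hat{\bm{A}}=(\bm{A}_0-\hat{\bm{A}})(\bm{I}-\eta\bm{S})^t$ for all
$t$. The span of the features is the range of $\bm{S}$. The matrix
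$\bm{I}-\eta\bm{S}$ preserves this subspace and has norm at most $1-\eta\lambda$
on it. Apply the identity with $t=T$ to $\bphi$, and add the error from
Theorem~\ref{thm:main}. For noiseless labels, $\mathcal{L}(\bm{A})=0$, so
$\bm{A}$ is a minimizer.
\end{proof}

\end{document}
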